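# Generic Convergence Of A Retrospective Filter Trust Region Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Chen proved that their retrospective filter trust region algorithm has a first order critical limit point, and that this point is second order critical if the whole sequence of iterates is assumed to converge. We show that, for a generic objective function, convergence can be proved instead of assumed. Let $n\ge2$, let the iterates stay in a given compact convex set, and let the algorithm use exact Hessians, exact subproblem solutions and finitely many radius factors. For an open dense set of $C^2$ functions, the iterates then converge superlinearly to a nondegenerate local minimizer from every initial point and radius. The number of filter iterations is bounded independently of these data. For an arbitrary $C^2$ function, with bounded iterates and asymptotically exact model Hessians, we describe the only way in which a second order critical limit point can fail to exist, and we show that small random perturbations of the steps exclude it almost surely. Examples show that the generic theorem does not extend to all Morse polynomials or to $n=1$.

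**Key Words.** Unconstrained optimization, retrospective trust region method, multi-dimensional filter, saddle point, generic convergence.

**AMS Classification.** 65K05, 90C26, 90C30.

**Abbreviated title.** Generic convergence of the RFTR algorithm

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f$ is of class $C^2$, with gradient $g$ and Hessian $H$. A point with $g(x)=0$ is *second order critical* if $H(x)\succeq0$, and is a *nondegenerate minimizer* if $H(x)\succ0$. The function is *Morse* if $H$ is nonsingular at every critical point.

Classical trust region methods decrease $f$ at every accepted step [1]. Once they have passed below the level of a saddle point, they cannot return to it. This remains true for the retrospective method of Bastin et al. [2], which chooses the radius by testing the new model at the previous iterate. Rieussec and Bastin [3] have recently given a common second order theory for this and several other radius rules, again for monotone methods.

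Filter methods, introduced by Fletcher and Leyffer [4], give up monotonicity. Gould, Sainvitu and Toint [5] applied a multi-dimensional filter to the gradient of (1.1). Their method treats nonconvex models separately, and they showed by an example that it can have noncritical limit points. Fatemi and Mahdavi-Amiri [6] changed the filter criterion and the algorithm so that all limit points are first order critical and, under further conditions, second order critical.

Lu and Chen [7] combined the gradient filter with the retrospective radius. Their Algorithm RFTR places no restriction on the increase of $f$ at a step accepted by the filter. They proved that $\liminf\|g(x_k)\|=0$ [7, Theorems 4.1–4.3] and that, *if* $\{x_k\}$ converges, its limit is second order critical [7, Theorem 5.2].

Here we keep their filter and acceptance test, and their assumption that the iterates are bounded. We drop the assumption of convergence and prove the following.

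(1) Suppose that $n\ge2$ and that the algorithm uses exact Hessians, exact subproblem solutions and finitely many radius factors. For an open dense set of $C^2$ functions, every run converges superlinearly to a nondegenerate minimizer, after a uniformly bounded number of filter iterations (Theorem 5.4). This is the main result.

(2) Under the standing assumptions of [7], as stated in Section 3, a run without a second order critical limit point must take infinitely many long steps to points with negative curvature and gradient norm at most $\exp(-ck^{1/n})$ (Theorem 4.1). Small random perturbations of the steps exclude this almost surely (Theorem 4.2).

(3) Without perturbations, such runs occur for a coercive Morse polynomial and an open set of initial points (Example 6.1). Thus a random initial point, which lets gradient descent avoid strict saddle points [8], is not enough here.

The idea that connections between saddle points disappear under perturbation comes from the Kupka–Smale theory of dynamical systems [9]. We implement it by a dimension count in the manner of multijet transversality [10] and prevalence [11]. The use of noise against saddle points goes back at least to Pemantle [12]. The work specific to the present problem is to extract a finite, overdetermined configuration from the filter, allowing for singular subproblems and an unknown radius. In dimension two our count depends on the retrospective ratio.

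Section 2 states the algorithm, and Section 3 contains the assumptions and preliminary lemmas. Section 4 treats arbitrary objective functions and Section 5 generic ones. The examples are in Section 6, and Section 7 concludes.

## 2. Algorithm

We write $g_k=g(x_k)$. The norm is Euclidean, and $B(x,R)$ is a closed ball. Absolute values and inequalities between vectors are componentwise.

**DEFINITION 2.1** A *filter* $F$ is a finite set of nonnegative vectors of $R^n$. A point $x$ is *acceptable* for $F$ if for every $v\in F$ there is an index $j$ with

$$|\partial_jf(x)|\le v_j-\gamma_g\|v\|.$$

To *add* $x$ to $F$ is to delete all $v\ge|g(x)|$ and then insert $|g(x)|$.

**Algorithm RFTR** [7]

**Step 0.** (Initialization) Choose $x_0$, $\Delta_0>0$ and constants $\gamma_g\in(0,1/\sqrt n)$, $0<\eta_1<1$, $0<\tilde\eta_1\le\tilde\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Build a model $m_0$, and put $F=\emptyset$, $k=0$.

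**Step 1.** (Trial step) Find an approximate solution $s_k$ of

$$\min\ m_k(x_k+s)\quad\text{s.t.}\quad\|s\|\le\Delta_k.\tag{2.1}$$

Put $x_k^+=x_k+s_k$, $p_k=m_k(x_k)-m_k(x_k^+)$ and $\rho_k=(f(x_k)-f(x_k^+))/p_k$.

**Step 2.** (Acceptance)

- If $\rho_k\ge\eta_1$, put $x_{k+1}=x_k^+$ (a *descent* iteration).
- If $\rho_k<\eta_1$ and $x_k^+$ is acceptable for $F$, put $x_{k+1}=x_k^+$ and add it to $F$ (a *filter* iteration).
- Otherwise put $x_{k+1}=x_k$ (an *unsuccessful* iteration).

**Step 3.** (Radius) Build $m_{k+1}$. If the iteration was successful, that is, a descent or filter iteration, compute

$$\tilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})}.$$

If it was unsuccessful, or if the denominator vanishes, put $\tilde\rho_{k+1}=0$. Choose $\Delta_{k+1}\in[\gamma_1\|s_k\|,\gamma_3\Delta_k]$ so that

$$\Delta_{k+1}\le\gamma_2\Delta_k\ \text{ if }\tilde\rho_{k+1}<\tilde\eta_1,\qquad \Delta_{k+1}\ge\Delta_k\ \text{ if }\tilde\rho_{k+1}>\tilde\eta_2 .$$

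Increase $k$ by one and return to Step 1.

Step 3 is written so as to contain both the rule analyzed in [7] and the rule used in its experiments,

$$\Delta_{k+1}=\begin{cases}\gamma_1\|s_k\|,&\tilde\rho_{k+1}<\tilde\eta_1,\\ \Delta_k,&\tilde\rho_{k+1}\in[\tilde\eta_1,\tilde\eta_2],\\ \max\{\gamma_3\|s_k\|,\Delta_k\},&\tilde\rho_{k+1}>\tilde\eta_2.\end{cases}\tag{2.2}$$

The constants of Step 0 are fixed throughout. As in the analysis of [7], no gradient stopping test is used. A *run* is an infinite sequence of iterations with $p_k>0$. Under A5 below, $p_k$ can vanish only at a second order critical point of the model, and then the algorithm ends.

## 3. Basic Assumptions And Lemmas

Our first seven assumptions correspond to those of [7].

**A1** The iterates lie in a compact convex set $\Omega$.

**A2** $f\in C^2(R^n)$.

**A3** Each $m_k$ is $C^2$, with $m_k(x_k)=f(x_k)$ and $\nabla m_k(x_k)=g_k$.

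**A4** The Hessians $\nabla^2m_k(x)$ are bounded uniformly in $k$ and $x$.

**A5** For some $\kappa\in(0,1)$ and all $k$,

$$p_k\ge\kappa\max\big\{\|g_k\|\min\{\|g_k\|/\beta_k,\Delta_k\},\ |\tau_k|\min\{\tau_k^2,\Delta_k^2\}\big\},$$

where $\beta_k=1+\max_{B(x_k,\Delta_k)}\|\nabla^2m_k\|$ and $\tau_k=\min\{0,\lambda_{\min}(\nabla^2m_k(x_k))\}$.

**A6** $\|\nabla^2m_k(x_k)-H(x_k)\|\to0$ along every subsequence on which $g_k\to0$.

**A7** $\nabla^2m_k$ is Lipschitz, with a constant independent of $k$, on the segments from $x_k$ to $x_k^+$ and to $x_{k-1}$.

Two points differ in wording from [7]. We read A6 along subsequences, which makes no difference for a convergent run. We impose A7 on the segments where the algorithm uses the model, rather than on the trust region; for quadratic models it is automatic.

The next assumption defines the Newton version of the algorithm, which is the subject of Section 5.

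**A8** The model $m_k$ is the second order Taylor polynomial of $f$ at $x_k$, and $s_k$ is any global solution of (2.1). The new radius is $\gamma\Delta_k$ or $\gamma\|s_k\|$, with a factor $\gamma$ taken from a fixed finite set $\Gamma\subset(0,\infty)$, and $\gamma<1$ whenever $\tilde\rho_{k+1}<\tilde\eta_1$.

Rule (2.2) has this form, as do the usual rules that multiply $\Delta_k$ by fixed factors. Assumptions A1, A2 and A8 imply A3–A7 with $\kappa=1/2$, by comparison with the Cauchy step and a step along an eigenvector.

Call an iteration *regular* if it is a descent iteration and $\Delta_{k+1}\ge\Delta_k$. Put $e_k=f(x_k^+)-m_k(x_k^+)$ and, for successful $k$, $\tilde e_k=f(x_k)-m_{k+1}(x_k)$. By A3,

$$\rho_k=1-\frac{e_k}{p_k},\qquad\tilde\rho_{k+1}=\frac{p_k-e_k}{p_k-e_k-\tilde e_k}.$$

Hence there is $\nu>0$, depending only on $\eta_1$ and $\tilde\eta_2$, such that

$$\begin{aligned}|e_k|\le\nu p_k&\ \Longrightarrow\ k\text{ is a descent iteration},\\ |e_k|,|\tilde e_k|\le\nu p_k&\ \Longrightarrow\ k\text{ is regular}.\end{aligned}\tag{3.1}$$

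We first record two properties of the filter. The proof allows for deleted entries.

**LEMMA 3.1** Suppose A1 holds and $\|g\|\le\kappa_g$ on $\Omega$.

(i) If $l<k$ are filter iterations, then $\min_j|\partial_jf(x_{k+1})|\le\|g_{l+1}\|$.

(ii) If every filter iteration $k$ in an interval of indices satisfies $\|g_{k+1}\|\ge\delta>0$, then the number of filter iterations in that interval is at most

$$\Big(1+\frac2{\gamma_g}\log\big(1+\kappa_g/\delta\big)\Big)^n.\tag{3.2}$$

**PROOF** An entry is deleted only in favour of one that is componentwise no larger. So at iteration $k$ the filter contains some $v\le|g_{l+1}|$ inserted at an iteration in $[l,k)$. For some $j$ we have $|\partial_jf(x_{k+1})|\le v_j-\gamma_g\|v\|$, which gives (i).

In (ii) we have $v_j+\delta\le2\|v\|$, and therefore

$$|\partial_jf(x_{k+1})|+\delta\le(1-\gamma_g/2)\big(|\partial_jf(x_{l+1})|+\delta\big).$$

Associate with each filter iteration $k$ the vector with components $\log(1+|\partial_jf(x_{k+1})|/\delta)$. These vectors lie in a cube of side $\log(1+\kappa_g/\delta)$, and any two differ by more than $\gamma_g/2$ in some component. This gives (3.2). $\square$

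The next lemma describes the algorithm as long as short steps are reliable.

**LEMMA 3.2** Suppose A1 and A2 hold. Let $c_0>0$ and $0<\ell\le1$, and let $I$ be an interval of indices such that, for $k\in I$,

$$p_k\ge c_0\min\{\Delta_k,1\}^2,\qquad\text{and $k$ is regular if }\|s_k\|\le\ell.\tag{3.3}$$

(i) Every filter iteration in $I$ has $\|s_k\|>\ell$. From the first of them on, all $k\in I$ satisfy $\Delta_k\ge\gamma_1\ell$ and $p_k\ge\bar p:=c_0\gamma_1^2\ell^2$.

(ii) At most $W=(\max_\Omega f-\min_\Omega f)/(\eta_1\bar p)$ descent iterations lie between two consecutive filter iterations of $I$.

(iii) If $I$ is infinite, there is $c_1>0$ such that, for all large $k$, at least $c_1k$ filter iterations have index at most $k$.

**PROOF** Filter iterations, and iterations that reduce the radius, are not regular. In $I$ they therefore have $\|s_k\|>\ell$ and $\Delta_{k+1}\ge\gamma_1\ell$. This proves (i). Each descent iteration in (ii) lowers $f$ by at least $\eta_1\bar p$, which proves (ii).

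For (iii), let $k_0=\min I$. If the iterations $k_0,\dots,k-1$ comprise $S$ successful and $U$ unsuccessful ones, then

$$\min\{\Delta_{k_0},\gamma_1\ell\}\le\Delta_k\le\gamma_3^S\gamma_2^U\Delta_{k_0}.\tag{3.4}$$

So $U=O(1+S)$, and $S$ grows linearly with $k$. Also $p_k$ is bounded away from zero on $I$. Since $f$ is bounded on $\Omega$, there must be infinitely many filter iterations. By (ii), they make up a fixed positive fraction of the successful ones. $\square$

We next give a version of the classical capture argument (cf. [1, Section 6.5]) whose constants are stable under perturbation of $f$.

**LEMMA 3.3** Suppose A2, A3 and A5 hold, and let $0<\mu\le M$. There is $\omega>0$, depending only on $\mu,M,\kappa,\nu$, with the following property. Let $g(x^*)=0$ and $\mu I\preceq H\preceq MI$ on $B=B(x^*,R)$. Suppose that, whenever $k\ge k_0$ and $x_k\in B$, the model is quadratic and $\|\nabla^2m_k-H(x)\|\le\omega$ for all $x\in B$. If

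$$\|x_k-x^*\|\le r:=\frac{R\sqrt{\mu/M}}{1+4M/\mu}$$

for some $k\ge k_0$, then this iteration and all later ones are regular, and the iterates converge to $x^*$.

**PROOF** Put $c=\kappa\mu^2/(16(1+2M))$, $\omega=\min\{\mu/2,2\nu c\}$ and $R_1=R/(1+4M/\mu)$. The set

$$V=\{x\in B:\ f(x)-f(x^*)\le\mu R_1^2/2\}$$

satisfies $B(x^*,r)\subset V\subset B(x^*,R_1)$.

Let $k\ge k_0$ and $x_k\in V$. From $0<p_k\le\|g_k\|\|s_k\|-\mu\|s_k\|^2/4$ we get $\|s_k\|\le4\|g_k\|/\mu\le4MR_1/\mu$. Thus $x_k^+\in B$, and A5 with $\beta_k\le1+2M$ gives $p_k\ge c\|s_k\|^2$. Taylor's formula gives $|e_k|\le\omega\|s_k\|^2/2\le\nu p_k$. So $k$ is a descent iteration and $x_{k+1}\in V$. The same bound then holds for $\tilde e_k$, and $k$ is regular.

By induction all later iterations are regular. Hence the radii are nondecreasing and $\sum p_k<\infty$. By A5, $g_k\to0$, and so $x_k\to x^*$. $\square$

**LEMMA 3.4** Suppose A1–A6 hold, the models are quadratic, and a limit point $x^*$ is a nondegenerate minimizer. Then $x_k\to x^*$, and all sufficiently late iterations are regular. Under A8 the convergence is Q-superlinear, and it is Q-quadratic if $H$ is Lipschitz near $x^*$.

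**PROOF** Let $\mu=\lambda_{\min}(H(x^*))/2$ and $M=2\|H(x^*)\|$. By A6 there are $k_0$ and $\delta>0$ such that $\|\nabla^2m_k-H(x_k)\|\le\omega/2$ whenever $k\ge k_0$ and $\|g_k\|\le\delta$. So Lemma 3.3 applies for small $R$.

Under A8, the Newton step $-H(x_k)^{-1}g_k$ tends to zero while the radii are eventually nondecreasing. It is therefore the solution of (2.1) for all large $k$, and the rates are those of Newton's method. $\square$

## 4. Second Order Convergence

In this section $f$ is arbitrary and A8 is not assumed.

**THEOREM 4.1** Suppose A1–A7 hold. If no limit point of $\{x_k\}$ is second order critical, then there are $c>0$ and infinitely many filter iterations $k$ with

$$\|s_k\|\ge c,\quad p_k\ge c,\quad\lambda_{\min}(H(x_{k+1}))\le-c,\quad\|g_{k+1}\|\le\exp(-ck^{1/n}).\tag{4.1}$$

In particular, a second order critical limit point exists if there are only finitely many filter iterations, or if $x_{k+1}-x_k\to0$.

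**PROOF** By compactness and A6, there is $\varepsilon>0$ such that, for all large $k$,

$$\max\{\|g_k\|,-\lambda_{\min}(H(x_k))\}\ge\varepsilon,\qquad\max\{\|g_k\|,|\tau_k|\}\ge\varepsilon.\tag{4.2}$$

By A4 and A5, the first part of (3.3) then holds for some $c_0>0$ and all large $k$.

We claim that the second part holds for some $\ell$ and all large $k$. Otherwise there is a subsequence of nonregular iterations with $s_k\to0$. We may assume that along it either $\|g_k\|$ is bounded away from zero or $g_k\to0$.

In the first case $p_k/\|s_k\|$ is bounded away from zero by A5, while $e_k$ and $\tilde e_k$ are $O(\|s_k\|^2)$. This contradicts (3.1).

In the second case $p_k\ge c_0\|s_k\|^2$ eventually. Taylor's formula, A6, A7 and the uniform continuity of $H$ near $\Omega$ give $e_k=o(\|s_k\|^2)$. So these are eventually descent iterations, and $g_{k+1}\to0$ along the subsequence. The same argument at $x_{k+1}$ gives $\tilde e_k=o(\|s_k\|^2)$, again contradicting (3.1).

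Thus Lemma 3.2 applies on an infinite interval. Choose $c_2>0$ with $(2c_2/\gamma_g)^n<c_1$. For $\delta=\exp(-c_2K^{1/n})$, the bound (3.2) equals $((2c_2/\gamma_g)^n+o(1))K$ as $K\to\infty$. For any fixed $k'$ and large $K$, the interval $[k',K]$ contains at least $c_1K-k'$ filter iterations, which exceeds this bound. One of them therefore satisfies

$$\|g_{k+1}\|<\exp(-c_2K^{1/n})\le\exp(-c_2k^{1/n}).$$

Since $k'$ is arbitrary, there are infinitely many such $k$. For all large ones, the other inequalities in (4.1) follow from Lemma 3.2(i) and (4.2). $\square$

Theorem 4.1 contains [7, Theorem 5.2]. It also shows that a failing run must hit very small targets from a fixed distance. The freedom left by A5 is enough to prevent this.

Fix numbers $\theta_k\in(0,1]$ with $\log(1/\theta_k)=o(k^{1/n})$. For example, one may take $\theta_k=\theta(k+1)^{-q}$ with any $\theta\in(0,1]$ and $q\ge0$. Let $\hat s_k$ be a feasible step for (2.1) with model decrease $\hat p_k>0$. Put $b_k=\|g_k\|+\beta_k\|\hat s_k\|$ and

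$$r_k=\frac{\theta_k\min\{1,\|\hat s_k\|\}\,\hat p_k}{4b_k},\qquad s_k=\Big(1-\frac{r_k}{\|\hat s_k\|}\Big)\hat s_k+r_ku_k.\tag{4.3}$$

Here $u_k$ is uniformly distributed in the unit ball and independent of everything chosen before it.

The model is $b_k$-Lipschitz on $B(x_k,\|\hat s_k\|)$. So $\hat p_k\le b_k\|\hat s_k\|$ and $r_k\le\|\hat s_k\|/4$, and it follows that

$$\tfrac12\|\hat s_k\|\le\|s_k\|\le\|\hat s_k\|,\qquad\|s_k-\hat s_k\|\le2r_k\le\tfrac12\theta_k\|\hat s_k\|^2,\qquad|p_k-\hat p_k|\le\tfrac12\hat p_k.\tag{4.4}$$

Thus $s_k$ is feasible, and it satisfies A5 with $\kappa/2$ if $\hat s_k$ does with $\kappa$. The perturbation is of second order in the step, so it preserves the local rate of Newton steps.

**THEOREM 4.2** Let $f\in C^2(R^n)$, and let the steps be given by (4.3). Almost surely, if the run satisfies A1–A7, then it has a second order critical limit point. If moreover the models are quadratic and every second order critical point in $\Omega$ is a nondegenerate minimizer, then the whole sequence converges to such a minimizer and there are finitely many filter iterations.

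**PROOF** For an integer $j\ge1$ let

$$K_j=\{x:\ \|x\|\le j,\ \lambda_{\min}(H(x))\le-1/j\}.$$

Each point of $K_j$ is the centre of a ball on which $v^THv\le-1/(2j)$ for some fixed unit vector $v$. On every chord of this ball parallel to $v$, the set where $|v^Tg|\le\delta$ has length at most $4j\delta$. Fubini's theorem and a finite covering of $K_j$ give

$$\operatorname{vol}\{x\in K_j:\ \|g(x)\|\le\delta\}\le C_j\delta\qquad(\delta>0).$$

Let $E_{j,k}$ be the event that

$$r_k\ge\theta_k/j,\qquad x_k^+\in K_j,\qquad\|g(x_k^+)\|\le\exp(-k^{1/n}/j).$$

Given the past, $x_k^+$ is uniformly distributed in a ball of radius $r_k$. Hence

$$P(E_{j,k})\le C_j'\,\theta_k^{-n}\exp(-k^{1/n}/j),$$

which is summable in $k$. By the Borel–Cantelli lemma, almost surely, for every $j$ only finitely many $E_{j,k}$ occur.

Now consider a run that satisfies A1–A7 and has no second order critical limit point. At the iterations (4.1), the bounds (4.4) give $c\le\|\hat s_k\|\le2\operatorname{diam}\Omega$ and $\hat p_k\ge2c/3$. So $r_k/\theta_k$ is bounded away from zero there, and for a large $j$ infinitely many $E_{j,k}$ occur. This proves the first assertion. The second follows from Lemma 3.4. $\square$

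## 5. Generic Convergence

We return to unperturbed steps and assume A8. We use the following standard fact [1, Corollary 7.2.2]. If $w$ minimizes $g^Tw+\frac12w^THw$ subject to $\|w\|\le\Delta$, then there is $\lambda\ge0$ with

$$(H+\lambda I)w=-g,\qquad H+\lambda I\succeq0,\qquad\lambda(\Delta-\|w\|)=0.\tag{5.1}$$

Let $\Gamma^*$ be the countable set of finite products of elements of $\Gamma$, including 1.

We shall show that an unbounded number of filter iterations produces, in the limit, a finite path starting at a saddle point, and that almost no function admits such a path. The next definition lists the properties of the path. Its five types record where the length of each step comes from.

**DEFINITION 5.1** A *chain* of $f$ consists of points $y_0,\dots,y_L$, with $L\ge2$, and real numbers $\lambda_0,\dots,\lambda_{L-1}$, subject to three conditions.

**(C1)** The points $y_0,\dots,y_{L-1}$ are distinct and $g(y_0)=0$. The steps $d_i=y_{i+1}-y_i$ are nonzero, and

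$$(H(y_i)+\lambda_iI)d_i=-g(y_i),\qquad0\le i<L.$$

**(C2)** Each $i\in\{1,\dots,L-1\}$ is assigned one of the following types and satisfies its condition:

- (a) $\lambda_i=0$;
- (b) $\lambda_i=0$ and $\det H(y_i)=0$;
- (c) $\det H(y_i)=0$, or $\|d_i\|=\alpha_i\|H(y_i)^{-1}g(y_i)\|$ with $\alpha_i\in\Gamma^*$;
- (d) $\|d_i\|=\alpha_i\|d_{\pi(i)}\|$ with $\alpha_i\in\Gamma^*$ and $0\le\pi(i)<i$;
- (e) no condition.

The numbers $n_b,n_d,n_e$ of indices of types (b), (d), (e) satisfy $n_e\le n_b$.

**(C3)** One of the following holds.

- (I) The point $y_L$ differs from all earlier points. The vector $g(y_L)$ has a zero component, and so does $g(y_a)$ for some $0<a<L$.
- (II) $y_L=y_a$ for some $a\le L-2$. In addition, $g(y_{L-1})$ has a zero component in the following *reversing case*: $a=L-2$, the index $L-1$ has type (d), and either $\pi(L-1)=L-2$ or $L-2$ has type (d).

We give $C^2(R^n)$ the metrizable topology of uniform convergence of $f$, $g$ and $H$ on compact sets.

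**LEMMA 5.2** Let $f$ be Morse, and let $f_t\to f$ in $C^2(R^n)$, $t=1,2,\dots$. Suppose that, for each $t$, some run for $f_t$ lies in $\Omega$, satisfies A8 and has at least $t$ filter iterations. Then $f$ has a chain.

**PROOF** Let $I_t$ be the interval of indices from 0 to the $t$-th filter iteration of the $t$-th run. Throughout, $t$ is large.

*Uniform constants.* The function $f$ has finitely many critical points in $\Omega$. Let $x^*$ be a nondegenerate minimizer among them. Choose $\mu,M,R$, independent of $t$, so that on $B(x^*,2R)$ we have $\mu I\preceq\nabla^2f_t\preceq MI$ and $\nabla^2f_t$ varies by at most the number $\omega$ of Lemma 3.3. By strong convexity, $f_t$ has a critical point $x_t^*\to x^*$. Lemma 3.3 applies on $B(x_t^*,R)$, with $k_0=0$ and with $r$ independent of $t$. Since $I_t$ ends with a filter iteration, no $x_k$ with $k\in I_t$ lies within distance $r/2$ of $x^*$.

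Remove these finitely many open balls from $\Omega$. On the remaining compact set, $\max\{\|g\|,-\lambda_{\min}(H)\}$ is positive. So there is $\varepsilon>0$, independent of $t$, with

$$\max\{\|\nabla f_t(x_k)\|,-\lambda_{\min}(\nabla^2f_t(x_k))\}\ge\varepsilon,\qquad k\in I_t.\tag{5.2}$$

By A5, the first part of (3.3) holds on $I_t$ with $c_0$ independent of $t$. The Hessians $\nabla^2f_t$ are equicontinuous on compact sets. So there is $\ell\in(0,1]$, independent of $t$, such that both Taylor errors are at most $\nu c_0\|s_k\|^2$ in absolute value when $\|s_k\|\le\ell$. By (3.1), the second part of (3.3) holds too. Lemma 3.2 thus applies on $I_t$, with $\bar p$ and an upper bound $W$ that do not depend on $t$.

*A limit path.* Among the points accepted at the first $t-2$ filter iterations, let $z_t$ have the least gradient norm. By Lemma 3.1(ii), $\nabla f_t(z_t)\to0$. Consider the block of iterations that begins with the successful iteration leaving $z_t$ and ends with the second filter iteration after the arrival at $z_t$. It lies in $I_t$ and contains at most $2W+2$ successful iterations.

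By (5.2), $\lambda_{\min}(\nabla^2f_t(z_t))\le-\varepsilon$. By (5.1), the first radius of the block equals the length of an accepted step, so it is at most $\operatorname{diam}\Omega$. All radii of the block therefore lie between $\gamma_1\ell$ and $\gamma_3^{2W+2}\operatorname{diam}\Omega$. As in (3.4), the number of unsuccessful iterations in the block is also bounded.

Pass to a subsequence on which the length of the block, the kind of each iteration, and the formula and factor of each radius update do not depend on $t$. Pass to a further subsequence on which all points, trial steps and radii of the block converge. Each limit trial step is a global solution of the limit subproblem for $f$. Its model decrease is at least $\bar p$, so it is nonzero.

Let $y_0=\lim z_t$, and let $y_1,\dots,y_T$ be the limits of the successively accepted points. Then $g(y_0)=0$. By Lemma 3.1(i),

$$g(y_i)\text{ has a zero component if $y_i$ is reached by a filter iteration.}\tag{5.3}$$

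This applies to $i=T$ and to one index $0<i<T$.

Let $L$ be the first index at which $y_L$ repeats an earlier point, or $L=T$ if there is no repetition. Let $\lambda_i$ be the multiplier of $d_i$ in (5.1). Then (C1) holds, and $\lambda_0>0$.

*The types.* Call an iteration of the limit block a *reset* if its trial step $w$ is strictly shorter than its radius and the update $\gamma\|w\|$ is used. At a reset, $Hw=-g$ at the current point. At any other iteration the radius is multiplied by an element of $\Gamma$.

Let $1\le i<L$. If $\lambda_i=0$, give $i$ type (b) when $H(y_i)$ is singular, and type (a) otherwise.

If $\lambda_i>0$, let $j<i$ be the last index with $\lambda_j>0$. Both $\|d_j\|$ and $\|d_i\|$ equal the radii at which these steps were computed. Consider the iterations from the one accepting $d_j$ up to, but excluding, the one accepting $d_i$. The first of them is not a reset. If none is a reset, then $i$ has type (d) with $\pi(i)=j$. Otherwise let the last reset occur at $y_l$, where $j<l\le i$, with trial step $w$. Then $\|d_i\|\in\Gamma^*\|w\|$ and $H(y_l)w=-g(y_l)$. There are three possibilities.

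- If $l=i$, then $i$ has type (c).
- If $l<i$ and $H(y_l)$ is nonsingular, then $w=d_l$ because $\lambda_l=0$. So $i$ has type (d) with $\pi(i)=l$.
- If $l<i$ and $H(y_l)$ is singular, then $l$ has type (b), and we give $i$ type (e).

The intervals $(j,i)$ belonging to different $i$ are disjoint. Hence $n_e\le n_b$, and (C2) holds.

*The end of the path.* If there is no repetition, (5.3) gives (I). It remains to treat the reversing case of (II). Our construction gives $\pi(i)\ge j$, and assigns type (d) only to indices with a positive multiplier. So $\pi(L-1)=L-2$ in both alternatives of the reversing case.

Consequently, either $d_{L-2}$ was computed at radius $\|d_{L-2}\|$, or the last reset at $y_{L-2}$ had trial step $d_{L-2}$. Such a reset must be the successful iteration, since a rejection would leave the radius below $\|d_{L-2}\|$ until $y_{L-2}$ is left. In both cases the radius on arrival at $y_{L-1}$ is $\gamma\|d_{L-2}\|$, where $\gamma$ is the factor used at the iteration accepting $d_{L-2}$. Rejections reduce the radius, and $\|d_{L-1}\|=\|d_{L-2}\|$. Therefore $\gamma\ge1$.

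By A8, the retrospective ratio of that iteration is at least $\tilde\eta_1>0$ in each run of the subsequence. Its denominator converges to $m(y_{L-2})-m(y_{L-1})$, where $m$ is the Taylor model of $f$ at $y_{L-1}$. Since $y_{L-2}=y_L$, this limit is at most $-\bar p$. So the numerator is negative for large $t$. The step increases $f_t$ and must be a filter step. Now (5.3) applies to $y_{L-1}$, which proves (II). $\square$

To perturb the objective function we use the random entire function

$$Q_\xi(x)=\sum_{\alpha\in\mathbb N^n}\xi_\alpha\frac{x^\alpha}{\alpha!},$$

where $\alpha$ runs over all multi-indices and the $\xi_\alpha$ are independent and uniformly distributed in $[-1,1]$.

We need the following facts about semialgebraic sets [13, Chapters 2 and 9]. Each is a finite union of smooth manifolds. A semialgebraic map does not increase dimension. If the image of such a map has dimension at most $u$ and its fibres have dimension at most $v$, then its domain has dimension at most $u+v$. The zero set of a nonzero polynomial on a linear space has smaller dimension than the space.

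**LEMMA 5.3** Let $n\ge2$, let $f$ have a locally Lipschitz Hessian, and let $\sigma>0$. Almost surely, $f+\sigma Q_\xi$ is Morse and has no chain.

**PROOF** The *pattern* of a chain consists of $L$, the types, the numbers $\alpha_i$, $\pi(i)$ and $a$, the case in (C3), and the positions of the zero components required there. There are countably many patterns, so we fix one.

Let $q$ be the number of distinct points, which is $L+1$ in case (I) and $L$ in case (II). Put $N=n(n+1)/2$. Regard $y_i$, $g^i=g(y_i)$ and the symmetric matrices $H^i=H(y_i)$, $0\le i<q$, as independent variables. Let $Z$ be the semialgebraic set of their values that satisfy Definition 5.1, with this pattern, for some multipliers. We claim that

$$\dim Z\le q(n+N)-1.\tag{5.4}$$

*The points.* Choose the points in order. An index $i$ of type (d) confines $y_{i+1}$ to a sphere. So in case (I) the points range over a set of dimension at most $qn-n_d$.

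In case (II) the same count accounts for all indices except $L-1$. If that index has type (d), its condition is

$$\|y_a-y_{L-1}\|=\alpha_{L-1}\|d_{\pi(L-1)}\|.\tag{5.5}$$

Fix $y_0,\dots,y_{L-2}$, and suppose that we are not in the reversing case.

- If $L-2$ has type (d), then $y_a\ne y_{L-2}$. So $y_{L-1}$ lies on two spheres with distinct centres and prescribed radii, whose intersection has dimension at most $n-2$.
- If $L-2$ does not have type (d) and $\pi(L-1)<L-2$, then (5.5) defines a sphere.
- If $L-2$ does not have type (d) and $\pi(L-1)=L-2$, then $y_a\ne y_{L-2}$. The square of (5.5) is a polynomial equation in $y_{L-1}$ that fails at $y_{L-1}=y_a$.

In each instance (5.5) removes one further dimension. Thus the points range over a set of dimension at most $qn-n_d$, or at most $qn-n_d+1$ in the reversing case.

*The derivatives.* Fix the points. For $d\ne0$, the map $H\mapsto Hd$ takes the symmetric matrices onto $R^n$. At $y_0$ we have $g^0=0$ and $H^0d_0\in\operatorname{span}\{d_0\}$, which leaves dimension $N-n+1$. In case (I), the pair $(g^L,H^L)$ ranges over a set of dimension $N+n-1$.

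For $0<i<L$, the pair $(g^i,H^i)$ is determined by $(H,\lambda)=(H^i,\lambda_i)$. Let $X$ be the space of all $(H,\lambda)$, of dimension $N+1$. If (C3) prescribes that the $j$-th component of $g^i$ vanish, let $X$ instead be the hyperplane $[(H+\lambda I)d_i]_j=0$, of dimension $N$. In both cases $(-I,1)\in X$.

- Type (a) has codimension one in $X$, since $\lambda\ne0$ at $(-I,1)$.
- Type (b) has codimension at least two. Indeed, as $n\ge2$, some reflection $S$ maps $d_i$ into any given coordinate hyperplane. So $X\cap\{\lambda=0\}$ contains a point $(S,0)$ with $\det S\ne0$.
- Type (c) has codimension at least one. Its condition implies
$$\det H\cdot\big((\det H)^2\|d_i\|^2-\alpha_i^2\|\operatorname{adj}(H)(H+\lambda I)d_i\|^2\big)=0,$$
and this polynomial does not vanish at $(-I,1)$.

So the types (a)–(e) contribute at most $N$, $N-1$, $N$, $N+1$, $N+1$ dimensions, respectively. A prescribed zero component lowers the contribution by one.

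In case (I) the total is at most

$$(qn-n_d)+(N-n+1)+\big[(L-1)N+n_d+n_e-n_b-1\big]+(N+n-1)\le q(n+N)-1.$$

In case (II), the extra dimension of the reversing case is cancelled by the zero component of $g^{L-1}$. The total is at most

$$(qn-n_d)+(N-n+1)+\big[(L-1)N+n_d+n_e-n_b\big]\le q(n+N)-(n-1).$$

Since $n\ge2$, this proves (5.4).

*The perturbation.* Let $\mathcal P$ be the space of polynomials of degree at most $4q$. For a tuple $y$ of $q$ distinct points, let $J_yh\in R^{q(n+N)}$ list the gradients and Hessians of a function $h$ at these points. The map $J_y$ takes $\mathcal P$ onto $R^{q(n+N)}$. To see this, multiply $\prod_{j\ne i}\|x-y_j\|^4$ by a suitable quadratic, which gives arbitrary data at $y_i$ and zero data at the other points.

Near any tuple there is therefore a fixed splitting $\mathcal P=\mathcal P_1\oplus\mathcal P_2$ such that $J_y|_{\mathcal P_1}$ is invertible. Suppose that $f+h_1+h_2$, with $h_i\in\mathcal P_i$, has a chain with data $(y,D)\in Z$, where $y$ is in this neighbourhood. Then

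$$h_1=(J_y|_{\mathcal P_1})^{-1}(D-J_yf-J_yh_2).$$

So $h_1+h_2$ lies in a locally Lipschitz image of a part of $Z\times\mathcal P_2$. By (5.4), $\dim(Z\times\mathcal P_2)<\dim\mathcal P$, and the image has Lebesgue measure zero. Countably many neighbourhoods cover all tuples. Hence $f+h$ has no chain of the given pattern for almost every $h\in\mathcal P$.

The set of $\xi$ for which $f+\sigma Q_\xi$ has such a chain is a projection of a countable union of compact sets, so it is measurable. Fix the coefficients of degree greater than $4q$ and absorb their terms in $f$. The preceding paragraph and Fubini's theorem show that this set has probability zero.

Finally, fix all coefficients except the linear ones. The perturbed function fails to be Morse only if the negative of the gradient of its random linear part is a critical value of the gradient map of the remaining terms. This map is $C^1$ from $R^n$ to $R^n$, so its critical values form a null set by Sard's theorem. $\square$

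We can now prove the main result.

**THEOREM 5.4** Let $n\ge2$, and let $\Omega\subset R^n$ be compact and convex. There is an open dense set $\mathcal U(\Omega)\subset C^2(R^n)$ with the following properties.

(i) For each $f\in\mathcal U(\Omega)$ there is a number $K$ such that every run that lies in $\Omega$ and satisfies A8 has at most $K$ filter iterations. The number $K$ is independent of $x_0$, of $\Delta_0$ and of all choices allowed by A8. It is valid on a neighbourhood of $f$.

(ii) Every such run converges to a nondegenerate minimizer $x^*$ of $f$; in particular, $\lim\|g_k\|=0$. The convergence is Q-superlinear, and it is Q-quadratic if $H$ is Lipschitz near $x^*$.

(iii) If $f$ is any function with a locally Lipschitz Hessian and $\sigma>0$, then almost surely $f+\sigma Q_\xi$ belongs to $\mathcal U(\Omega)$ for all $\Omega$ simultaneously.

**PROOF** Let $\mathcal U(\Omega)$ consist of the functions that have no degenerate critical point in $\Omega$ and have a neighbourhood on which the bound in (i) holds with a single $K$. This set is open, and (i) holds by definition.

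For $f\in\mathcal U(\Omega)$, each run under consideration has finitely many filter iterations. By Theorem 4.1 it has a second order critical limit point, which must be a nondegenerate minimizer. Lemma 3.4 gives (ii).

Let $f$ be Morse, and suppose $f\notin\mathcal U(\Omega)$. Then there are functions $f_t\to f$ with runs in $\Omega$ that satisfy A8 and have at least $t$ filter iterations. By Lemma 5.2, $f$ has a chain. So a Morse function without chains belongs to every $\mathcal U(\Omega)$, and Lemma 5.3 gives (iii).

Smooth functions are dense in $C^2(R^n)$, and $\sigma Q_\xi\to0$ in $C^2(R^n)$ as $\sigma\to0$, uniformly in $\xi$. Thus (iii) implies that $\mathcal U(\Omega)$ is dense. $\square$

## 6. Examples

Both examples satisfy A1–A8. They use rule (2.2), with $\eta_1=\tilde\eta_1=10^{-4}$, $\tilde\eta_2=0.99$, $\gamma_g\le10^{-3}$ and $\Delta_0=1$, as in [7].

The first shows that the Morse property alone does not suffice in Theorem 5.4, and that the perturbation cannot be omitted in Theorem 4.2. Like the example in [5], it returns repeatedly to the vicinity of a critical point. Here that point is nondegenerate and has a direction of negative curvature.

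**EXAMPLE 6.1** For every $n\ge1$ there are a coercive Morse polynomial and a nonempty open set of initial points from which the run is bounded and has no second order critical limit point.

**PROOF** Let $\varphi$ be a polynomial in one variable with the following data.

| $z$ | $\varphi$ | $\varphi'$ | $\varphi''$ | $\varphi'''$ |
|---|---|---|---|---|
| $0$ | $2$ | $0$ | $-18$ | free |
| $2/3$ | $0$ | $12$ | $18$ | $9$ |
| $1$ | $1$ | $6$ | $18$ | $54$ |

We take $\varphi=\varphi_0+c\psi$, where $\varphi_0$ is the Hermite interpolant of degree at most 10, $\psi=(z(z-1)(z-2/3))^4$ and $c>0$. Then $\varphi$ is coercive.

It is also Morse for all but finitely many $c$. The three nodes are not degenerate critical points. The other two zeros of $\psi'$ are simple, so each is a degenerate critical point of $\varphi$ for at most one $c$. A degenerate critical point elsewhere makes $c$ one of the finitely many critical values of the rational function $-\varphi_0'/\psi'$.

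Put $f(z,x')=\varphi(z)+\frac12\|x'\|^2$ for $x'\in R^{n-1}$. The Newton map $\mathcal N(z)=z-\varphi'(z)/\varphi''(z)$ satisfies

$$\mathcal N(1)=2/3,\quad\mathcal N(2/3)=0,\quad\mathcal N'(1)=1,\quad\mathcal N'(2/3)=1/3.$$

So $T(z):=\mathcal N(\mathcal N(1+z))=z/3+O(z^2)$. For small $z>0$ we have

$$0<T(z)<z/2,\qquad\varphi'(z)<0,\qquad|\varphi'(T(z))|\le\tfrac12|\varphi'(z)|.\tag{6.1}$$

Start from $(1+z,x')$, with $z>0$ and $\|x'\|$ small. With radius 1, the unique solutions of the subproblems lead successively to

$$(\mathcal N(1+z),0),\qquad(T(z),0),\qquad(1+T(z),0).$$

The first two steps are Newton steps, and the third is a boundary step. As $(z,x')\to0$, their ratios have the following limits.

| step | $\rho$ | $\tilde\rho$ |
|---|---|---|
| $1\to2/3$ | $1$ | $1/5$ |
| $2/3\to0$ | $-1/2$ | $1/2$ |
| $0\to1$ | $1/9$ | $1/3$ |

The first and third are descent iterations. The second is a filter iteration: the filter is empty on the first pass, and on later passes (6.1) makes the point acceptable for its single entry. All retrospective ratios lie in $(\tilde\eta_1,\tilde\eta_2)$, so the radius stays equal to 1. The pattern therefore repeats with $T(z)$ in place of $z$.

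The limit points are $(1,0)$, $(2/3,0)$ and $(0,0)$. The first two are not critical, and at the third the Hessian has the eigenvalue $-18$. $\square$

The second example concerns the dimension.

**EXAMPLE 6.2** For $n=1$, $\Omega=[-1,2]$, $\gamma_1=\gamma_2=1/2$ and $\gamma_3=2$, every function in some nonempty open subset of $C^2(R)$ has a nonconstant periodic run in $\Omega$. Hence Theorem 5.4 does not extend to $n=1$.

**PROOF** Let $(f,f',f'')$ equal $(2,0,-16)$ at $0$, $(1,4,0)$ at $1$, and $(0,4,0)$ at $1/2$. Start at $0$, and always choose the positive one of the two subproblem solutions there. The run is as follows.

| step | radius | $\rho$ | $\tilde\rho$ | new radius |
|---|---|---|---|---|
| $0\to1$ | $1$ | $1/8$ | $-1/4$ | $1/2$ |
| $1\to1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $1/2\to0$ | $1/2$ | $-1$ | $1$ | $1$ |

The last step is always acceptable, because its gradient is zero and the filter is either empty or $\{0\}$.

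A function close to $f$ has a nondegenerate local maximizer $x^*$ close to $0$. Started there, the algorithm can take the same boundary steps $1,-1/2,-1/2$. The ratios stay on the same sides of the thresholds, so the run returns exactly to $x^*$ with radius 1 and repeats. $\square$

This run starts exactly at a critical point, so a gradient stopping test would end it at that maximizer.

## 7. Conclusion and perspectives

The gradient filter of Algorithm RFTR can bring the iterates back to a saddle point infinitely often, even with exact Newton models on a Morse polynomial. For $n\ge2$ this behaviour depends on a coincidence in the objective function. For an open dense set of objectives, all runs of the Newton version A8 in a given compact convex set use the filter a bounded number of times and converge superlinearly to a nondegenerate minimizer. For an arbitrary objective, under A1–A7, small random perturbations of the steps almost surely give a second order critical limit point.

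The bound $K$ in Theorem 5.4 comes from compactness and is not explicit. We leave open whether the theorem holds for truncated subproblem solvers, and whether perturbations of a degree depending only on $n$ suffice in part (iii).
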